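# The cube-root limit of low-rank gradient compression under matrix smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Flynn, Johnstone and Yoo bound the slowdown of SGD under Gaussian or Haar compression by a penalty of order $L+\tau/k$. Here $L$ and $\tau$ are the norm and trace of the smoothness matrix, and $k$ is the sketch size. We ask how far this can be improved with the operations used by PowerSGD: $k$ products of an $m\times m$ gradient, or its transpose, with vectors, followed by arbitrary decoding.

We consider unbiased compressors that keep no state between iterations and do not know the smoothness matrix, and we assume $m\ge\tau/L$. The optimal penalty is of order $L+\tau/k$ for one-sided products and $L+\tau/k^2$ for non-adaptive products. For adaptive products it is at least of order $L+\tau/k^3$. This is attained when a bound $\alpha$ on the *density* of the smoothness matrix equals $L$ or is at most $\tau/k^3$. For every $L\le\alpha\le\sqrt{L\tau}$, the least possible value of $k$ times the penalty is of order $(L\alpha\tau)^{1/3}$. We also find the optimal penalty for each known smoothness matrix. For positively homogeneous compressors, the penalty determines the asymptotic worst-case rate of constant-step SGD. No bound loses a logarithmic factor.

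## I. Introduction

When training is distributed, the tasks must average their gradients at every step. Low-rank schemes such as PowerSGD [2] reduce this cost by treating the gradient of a layer as a matrix $G\in\mathbb R^{m\times m}$ and communicating only products $Gq$ and $G^Tp$. A product is linear in the local gradients, so it costs one all-reduce of $m$ numbers. Algorithm 1 describes the resulting method.

> **Algorithm 1: SGD with a compressor $\mathcal C$.** For $t=1,2,\dots$:
> 1. Each task computes a stochastic gradient at $X_t$. Let $G_t$ be their average.
> 2. The tasks all-reduce at most $k$ products $G_tq$ or $G_t^Tp$.
> 3. They decode $H_t=\mathcal C(G_t)$ and set $X_{t+1}=X_t-\epsilon H_t$.

Flynn, Johnstone and Yoo [1] analyze linear compressors through the $\mathcal Q$-norm of the smoothness matrix $\mathbb L$. For a Gaussian sketch of size $k$ it is of order $\|\mathbb L\|+\operatorname{tr}\mathbb L/k$. They suggest that the same viewpoint should shed light on schemes like PowerSGD. Such schemes use both sides of $G$, choose vectors according to earlier answers, and decode nonlinearly. We determine what these freedoms are worth within one iteration.

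### A. Related work

Matrix smoothness was brought to compression in [3]. Trace-dependent rates for random projections appear in [1], [4], [5]. Optimal low-rank linear sketches or projections are identified in [3], [6], [7]. Those results do not cover adaptive products with nonlinear decoding. The lower bounds of [8] let an adversary choose the compressor. Those of [9] involve the trace, but charge for each scalar measurement.

Our tools come from the study of matrix–vector queries. Amsel et al. [10] showed that two-sided products give a nearly quadratic saving in learning structured matrices, and our $k^{-2}$ rate is a saving of the same kind. Deflating before sampling is the idea of Hutch++ [11]. A cube root arises from balancing deflation against polynomial degree in the low-rank approximation algorithm of [12]. Nearly square Gaussian matrices give query lower bounds in [13] and, jointly in rank and accuracy, in [14]. The row–column splitting in Proposition A.1 is a finite-dimensional form of an argument I recall from Pisier [15].

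### B. Our contributions

The main contribution is a lower bound for all adaptive compressors, with a compressor that attains it (Proposition II.3(c),(d)). It rests on a determinant inequality that limits how closely two-sided queries can approach the null space of a Gaussian matrix. We also settle the one-sided, non-adaptive and known-$\mathbb L$ cases. Finally, we show that the penalty is the true slowdown of Algorithm 1 in the noisy, long-run regime.

The lower bounds concern compressors built from products and without memory. They do not cover error feedback, warm starts, or dense sketches of the vectorized gradient.

## II. Properties of the compressors

We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The smoothness matrix $\mathbb L\succeq0$ acts on $\mathbb R^{m\times m}$, and $\|H\|_{\mathbb L}^2=\langle H,\mathbb LH\rangle$. Orthogonal projections are written $\Pi$. The symbols $\lesssim,\asymp,c,C$ involve only absolute constants.

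**Definition II.1.** A *$k$-product compressor* is a randomized measurable map $\mathcal C$ that accesses $G$ only through at most $k$ products $Gq$ or $G^Tp$. It is:

- *one-sided* if it uses only products $Gq$;
- *non-adaptive* if all queries are chosen before any answer is seen;
- *unbiased* if $\mathbb E\,\mathcal C(G)=G$ for all $G$;
- *aligned* if $\mathbb E\langle\mathcal C(G),G\rangle\ge\|G\|_F^2$ for all $G$.

Its *penalty* $P(\mathcal C,\mathbb L)$ is the least $P$ such that $\mathbb E\|\mathcal C(G)\|_{\mathbb L}^2\le P\|G\|_F^2$ for all $G$.

For the compressors of [1], the penalty is exactly the $\mathcal Q$-norm of $\mathbb L$. Alignment is the weaker condition that suffices for the descent argument with exact gradients.

**Definition II.2.** For nonzero subspaces $U,V\subseteq\mathbb R^m$, let $U\otimes V$ be the matrices with columns in $U$ and rows in $V$. The *density* of $\mathbb L$ is
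$$\operatorname{dens}\mathbb L=\max_{U,V}\frac{\operatorname{tr}(\mathbb L\,\Pi_{U\otimes V})}{\max(\dim U,\dim V)}.$$

The numerator is at most both $\operatorname{tr}\mathbb L$ and $\|\mathbb L\|\dim U\dim V$. Hence $\operatorname{dens}\mathbb L\le\sqrt{\|\mathbb L\|\operatorname{tr}\mathbb L}$. We consider the classes
$$\mathcal L=\{\mathbb L\succeq0:\ \|\mathbb L\|\le L,\ \operatorname{dens}\mathbb L\le\alpha,\ \operatorname{tr}\mathbb L\le\tau\},\qquad 0<L\le\alpha\le\sqrt{L\tau},$$
and put $P(\mathcal C,\mathcal L)=\sup_{\mathbb L\in\mathcal L}P(\mathcal C,\mathbb L)$. Taking $\alpha=\sqrt{L\tau}$ removes the density constraint.

**Proposition II.3 (unknown smoothness matrix).** *Let $m\ge\tau/L$ and $k\ge1$. Let $P_k$ be the infimum of $P(\mathcal C,\mathcal L)$ over unbiased $k$-product compressors of the stated type.*

*(a) For one-sided compressors, $P_k\asymp L+\tau/k$.*

*(b) For non-adaptive compressors, $P_k\asymp L+\tau/k^2$.*

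*(c) For unrestricted compressors,*
$$L+\frac{\tau}{k^3}\ \lesssim\ P_k\ \lesssim\ L+\sqrt{\frac{\alpha\tau}{k^3}}+\frac{\tau}{k^3},\qquad\qquad \inf_k\,kP_k\asymp(L\alpha\tau)^{1/3}.$$
*In particular, $P_k\asymp L+\tau/k^3$ if $\alpha=L$ or $\tau\ge\alpha k^3$.*

*(d) If an aligned, possibly biased, $k$-product compressor has $P(\mathcal C,\mathcal L)\le KL$, then*
$$k\ge cK^{-2}(\alpha\tau/L^2)^{1/3}.$$

**Proposition II.4 (known smoothness matrix).** *For every $m$, every $\mathbb L\succeq0$ and every $k\ge2$, the infimum of $P(\mathcal C,\mathbb L)$ over unbiased $k$-product compressors is of order $\|\mathbb L\|+\operatorname{dens}\mathbb L/k$. A linear non-adaptive compressor attains this order.*

Proposition II.4 and the upper bounds are proved in Appendix A, as is the lower bound in (a). The other lower bounds are proved in Appendix B.

The hard gradient is an ill-conditioned matrix of rank $O(k)$ plus dense noise. To measure the noise cleanly, a compressor needs vectors that the low-rank part nearly annihilates, and Proposition B.1 limits its ability to find them. Errors therefore leak into the singular subspaces of the low-rank part. We place the curvature there.

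The following compressor attains (c). It takes integers $b,\ell\ge1$ and uses $O(\ell)$ rounds of all-reduce.

> **Algorithm 2: filtered compression.** Put $h=40b\ell$. All random matrices and vectors are independent standard Gaussian.
> 1. Draw $\Omega\in\mathbb R^{m\times2h}$. Let $\Pi$ project onto the range of $G\Omega$. Compute $\Pi G$, and let $R=G-\Pi G$.
> 2. Draw $\Omega'\in\mathbb R^{m\times h}$ and set $\lambda=C_0\|G\Omega'\|_F^2/h^2$. If $\lambda=0$, return $0$.
> 3. Let $\mathsf T_i=T_i(I-2R^TR/\lambda)$, where $T_i$ is the Chebyshev polynomial. For $\xi\in\mathbb R^m$, set
> $$\hat R=R\xi\xi^T+\frac4{2\ell+1}\sum_{i=1}^{\ell}\big(R\mathsf T_i\xi\xi^T\mathsf T_i-R\mathsf T_i^2\xi\xi^T\big).$$
> 4. Return $\Pi G$ plus the average of $\hat R$ over $b$ independent draws of $\xi$.

**Example II.5 (multinomial logistic regression).** With $m$ classes, $m$ features and feature second-moment matrix $\Sigma$, one may take $\|H\|_{\mathbb L}^2=\frac12\|H\Sigma^{1/2}\|_F^2$ [17]. The density is $\frac12\operatorname{tr}\Sigma$. By (A.2) below, the Gaussian sketch of [1] applied on the feature side has penalty at most $\frac12\|\Sigma\|+\operatorname{tr}\Sigma/k$. By Proposition II.4, no unbiased $k$-product compressor improves on this by more than a constant factor.

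## III. Optimization analysis

We use the assumptions of [1]:

- $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac12\|Y-X\|_{\mathbb L}^2$ for some $\mathbb L\in\mathcal L$ and all $X,Y$;
- $f(X_1)-\inf f\le D$;
- given the past, $G_t$ has mean $\nabla f(X_t)$ and variance at most $\sigma^2$.

Write $e=\frac1N\sum_{t\le N}\mathbb E\|\nabla f(X_t)\|_F^2$. Let $e_N^*$ be the worst-case value of $e$ over such problems, for the best constant step size.

**Proposition III.1.** *Let $\mathcal C$ be unbiased, and suppose $\mathcal C(sG)$ has the law of $s\,\mathcal C(G)$ for all $s>0$. Let $P=P(\mathcal C,\mathcal L)<\infty$ and $D,\sigma>0$. For all sufficiently large $N$,*
$$\frac{\sigma}{512}\sqrt{\frac{DP}{N}}\le e_N^*\le3\sigma\sqrt{\frac{DP}{N}}.$$

*Proof.* Smoothness and unbiasedness give
$$\mathbb Ef(X_{t+1})\le\mathbb Ef(X_t)-\epsilon\,\mathbb E\|\nabla f(X_t)\|_F^2+\tfrac{\epsilon^2}2\mathbb E\|H_t\|_{\mathbb L}^2,\tag{1}$$
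with equality for $f=\frac12\|X\|_{\mathbb L}^2$. As in [1], summing gives $e\le2D/(\epsilon N)+\epsilon P\sigma^2$ when $\epsilon\le1/P$. The step $\epsilon_0=\sqrt{D/(P\sigma^2N)}$ gives the upper bound.

*Steps $\epsilon\le\epsilon_0$.* Take $f=\frac\gamma2X_{11}^2$ with $\gamma=\min(L,1/(2\epsilon N))$, exact gradients, and $f(X_1)=D$. For $t\le N$, the mean of $(X_t)_{11}$ retains at least half its initial value. Jensen's inequality gives $e\ge\gamma D/2\ge\min(LD/2,\,D/(4\epsilon_0N))$.

*Steps $\epsilon>\epsilon_0$.* Choose $\mathbb L\in\mathcal L$ and $G_0$ with $\|G_0\|_F=1$ and $\mathbb E\|\mathcal C(G_0)\|_{\mathbb L}^2\ge P/2$. Take $f=\frac12\|X\|_{\mathbb L}^2$ and $X_1=0$. When $\|\nabla f\|_F\le\sigma/2$, the oracle returns $\sigma G_0/2$ or $2\nabla f-\sigma G_0/2$ with equal probability. Otherwise it is exact. In the first case the conditional mean of $\|H_t\|_{\mathbb L}^2$ is at least $P\sigma^2/16$.

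Let $\lambda_0$ be the least positive eigenvalue of $\mathbb L$, and take $N\ge8$ with $\epsilon_0N\lambda_0\ge1$. Some $s\in(N/2,N]$ has $\mathbb E\|\nabla f(X_s)\|_F^2\le2e$. For this $s$, $\mathbb Ef(X_s)\le e/\lambda_0\le\epsilon Ne$. Summing the equality (1) over $t<s$ and applying Markov's inequality gives
$$2\epsilon Ne\ge\frac{\epsilon^2P\sigma^2}{32}\Big(s-1-\frac{4Ne}{\sigma^2}\Big).$$
So either $e>\sigma^2/16$ or $e\ge\epsilon_0P\sigma^2/512$. For large $N$, both ranges of $\epsilon$ give the claim. ∎

Thus, as $\eta\to0$, guaranteeing $e\le\eta$ takes on the order of $kP\cdot D\sigma^2/\eta^2$ products. All our constructions satisfy the homogeneity assumption. For $m\ge\tau/L$, the best value of $kP$ has the following order, in the worst case over $\mathcal L$.

| Compressor | Optimal $kP$ |
|---|---|
| One-sided (attained by the Gaussian sketch of [1]) | $\tau$ |
| Non-adaptive | $(L\tau)^{1/2}$ |
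| Adaptive | $(L\alpha\tau)^{1/3}$ |
| Designed for a known $\mathbb L$ | $\alpha$ |

For $L=\alpha=1$ and $\tau=m$, the entries are $m$, $m^{1/2}$, $m^{1/3}$ and $1$.

## IV. Conclusion

Among memoryless low-rank compressors, the trace term of [1] can be reduced from $1/k$ to $1/k^3$ in the regimes stated above, and no further. We have determined the optimal total number of products for every density, but not $P_k$ itself for all $k$: the two bounds in Proposition II.3(c) can differ when $\tau/\alpha\ll k^3\ll\alpha\tau/L^2$. The effect of limiting the number of adaptive rounds also remains open.

## Appendix A: Upper bounds and known smoothness matrices

We use four facts about Gaussian matrices.

**(G1)** Suppose a standard Gaussian vector undergoes finitely many linear measurements, each chosen from earlier answers and independent randomness. Conditionally on these, its component orthogonal to the measured functionals is standard Gaussian on that complement. This follows by induction from rotation invariance.

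**(G2)** If $\Omega$ has $h$ columns with i.i.d. $\mathcal N(0,1/h)$ entries, then $\operatorname{Var}\langle B,\Omega\Omega^T\rangle\le\frac2h\|B\|_F^2$.

**(G3)** [16, Prop. 10.4] For an $r\times(r+j)$ standard Gaussian matrix $\Phi$, $j\ge4$ and $t\ge1$,
$$\Pr\big(\|\Phi^+\|\ge et\sqrt{r+j}/(j+1)\big)\le t^{-(j+1)}.$$

**(G4)** There is an absolute constant $C_1$ such that, in step 1 of Algorithm 2,
$$\Pr\big(\|R\|^2>C_1t^4\|G\|_F^2/h\big)\le6t^{-h}\qquad(t\ge1).$$
This is [16, Thm. 10.8] with target rank and oversampling $h$, with $u=t\sqrt{2h}$, and with $\sigma_{h+1}^2\le\|G\|_F^2/h$. If $2h>m$, then $R=0$ almost surely.

Let $(u_i)$ and $(v_j)$ be orthonormal bases, and let $x_i,y_j\ge0$. Write $\min(x_i,y_j)=\int_0^\infty\mathbf 1_{x_i>z}\mathbf 1_{y_j>z}\,dz$ and apply Definition II.2 for each $z$. This gives
$$\sum_{i,j}\min(x_i,y_j)\|u_iv_j^T\|_{\mathbb L}^2\le\operatorname{dens}\mathbb L\cdot\Big(\sum_ix_i+\sum_jy_j\Big).\tag{A.1}$$

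Write $\|H\|_{\mathbb L}^2=\sum_s\langle F_s,H\rangle^2$, so that $\sum_s\|F_s\|_F^2=\operatorname{tr}\mathbb L$. For unbiased $H$ we have $\mathbb E\|H\|_{\mathbb L}^2=\|G\|_{\mathbb L}^2+\mathbb E\|H-G\|_{\mathbb L}^2$.

Let $\Omega,\Psi$ be independent and distributed as in (G2). The compressor $G\Omega\Omega^T$ has
$$P\le\|\mathbb L\|+\tfrac2h\Big\|\sum_sF_sF_s^T\Big\|\le\|\mathbb L\|+\tfrac2h\operatorname{tr}\mathbb L.\tag{A.2}$$
This proves the upper bound in (a). It also proves those in (b) and (c) for bounded $k$.

For (b), use the Boolean sum of two sketches, a classical way of combining projections:
$$G\Omega\Omega^T+\Psi\Psi^TG-\Psi\Psi^TG\Omega\Omega^T=G-(I-\Psi\Psi^T)G(I-\Omega\Omega^T).$$
It is unbiased and uses $2h$ non-adaptive products. Applying (G2) first to $\Psi$ and then to $\Omega$ gives $P\le\|\mathbb L\|+4\operatorname{tr}\mathbb L/h^2$.

**Proposition A.1.** *Every unbiased $k$-product compressor has $P(\mathcal C,\mathbb L)\ge\max(\|\mathbb L\|,\operatorname{dens}\mathbb L/k)$. Some unbiased linear compressor with $2h$ non-adaptive products has $P(\mathcal C,\mathbb L)\le\|\mathbb L\|+4\operatorname{dens}\mathbb L/h$.*

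*Proof.* For the upper bound, use
$$\mathcal T(G\Omega\Omega^T)+(I-\mathcal T)(\Psi\Psi^TG),$$
where $\mathcal T$ is a self-adjoint contraction of $\mathbb R^{m\times m}$. Put $B_s=\mathcal TF_s$ and $C_s=F_s-B_s$. By (G2), the variance is at most $\frac2h\|G\|_F^2$ times
$$\Big\|\sum_sB_sB_s^T\Big\|+\Big\|\sum_sC_s^TC_s\Big\|=\max_{S,S'}\sum_s\big(\operatorname{tr}SB_sB_s^T+\operatorname{tr}S'C_s^TC_s\big),$$
where $S,S'\succeq0$ have unit trace. The last sum is convex in $\mathcal T$ and linear in $(S,S')$. By the minimax theorem we may therefore choose $\mathcal T$ after $S=\sum x_iu_iu_i^T$ and $S'=\sum y_jv_jv_j^T$. Let $\mathcal T$ project onto the span of those $u_iv_j^T$ with $x_i\le y_j$. The sum becomes the left side of (A.1), which is at most $2\operatorname{dens}\mathbb L$.

For the lower bound, $P\ge\|\mathbb L\|$ by Jensen's inequality. Fix $U,V$. Put $\Sigma=\Pi_{U\otimes V}\mathbb L\Pi_{U\otimes V}$ and $G=\Sigma^{1/2}z$, with $z$ standard Gaussian. Each product measures at most $d=\max(\dim U,\dim V)$ functionals of $z$. Let $\Lambda$ project onto the span of all measured functionals. By (G1), the conditional mean of $z$ is $\Lambda z$, and $\mathbb E\|\Lambda z\|_F^2=\mathbb E\operatorname{rank}\Lambda\le kd$.

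Since $\Sigma^{1/2}\mathbb L\Sigma^{1/2}=\Sigma^2$, we have $\mathbb L^{1/2}\Sigma^{1/2}=O\Sigma$ for an orthogonal $O$. With $H=\mathcal C(G)$, unbiasedness gives
$$\operatorname{tr}\Sigma=\mathbb E\langle\mathbb L^{1/2}H,Oz\rangle=\mathbb E\langle\mathbb L^{1/2}H,O\Lambda z\rangle\le\sqrt{P\operatorname{tr}\Sigma}\,\sqrt{kd}.$$
Hence $P\ge\operatorname{tr}\Sigma/(kd)$. ∎

This proves Proposition II.4. For a one-sided compressor, the same proof works with $d=\dim U$. Take $\dim U=1$, $\dim V=\lfloor\tau/L\rfloor$ and $\mathbb L=L\,\Pi_{U\otimes V}\in\mathcal L$. This gives the lower bound in (a).

**Proposition A.2.** *With $C_0=16C_1$, Algorithm 2 is unbiased, uses at most $205b\ell$ products, and satisfies, for every $\mathbb L\succeq0$,*
$$P(\mathcal C,\mathbb L)\le\|\mathbb L\|+C\Big(\frac{\operatorname{dens}\mathbb L}{b}+\frac{\operatorname{tr}\mathbb L}{b^2\ell^3}\Big).$$

*Proof.* Steps 1 and 2 use at most $5h$ products. Each $\hat R$ uses $4\ell+1$, because $\Pi G$ is known.

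Assume $G\ne0$. Condition on $R=\sum_i\sqrt{x_i}\,u_iv_i^T$, written with full bases, and on $\lambda$. With $\xi_i=v_i^T\xi$,
$$\hat R=\sum_{i,j}\sqrt{x_i}\,\psi(x_i,x_j)\,\xi_i\xi_j\,u_iv_j^T,$$
$$\psi(x,y)=1+\frac4{2\ell+1}\sum_{s=1}^{\ell}T_s(\bar x)\big(T_s(\bar y)-T_s(\bar x)\big),\qquad\bar x=1-2x/\lambda.$$
Since $\psi(x,x)=1$, the mean of $\hat R$ is $R$. The variables $\xi_i^2-1$ and $\xi_i\xi_j$ ($i<j$) are uncorrelated, so
$$\mathbb E\|\hat R-R\|_{\mathbb L}^2\le2\sum_{i,j}x_i\psi(x_i,x_j)^2\|u_iv_j^T\|_{\mathbb L}^2.\tag{A.3}$$

Suppose first that $\|R\|^2\le\lambda/2$. Write $x=\lambda\sin^2\vartheta$ and $y=\lambda\sin^2\varphi$ with $\vartheta,\varphi\in[0,\pi/4]$. Then
$$\psi=\kappa(\vartheta-\varphi)+\kappa(\vartheta+\varphi)-\kappa(2\vartheta),\qquad\kappa(w)=\frac{\sin((2\ell+1)w)}{(2\ell+1)\sin w}.$$
We have $|\kappa|\le1$ and $|\kappa(w)\sin w|\le1/(2\ell+1)$. Also $\sin\vartheta\le|\sin(\vartheta\pm\varphi)|+\sin\varphi$ and $\sin\vartheta\le\sin2\vartheta$. Therefore
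$$\sqrt x\,|\psi|\le2\sqrt{\min(x,y)}+3\sqrt\lambda/(2\ell+1).$$

If instead $\|R\|^2>\lambda/2$, the bound $|T_s(z)|\le(2\max(1,|z|))^s$ gives $|\psi|\le5(4\|R\|^2/\lambda)^{2\ell}$. In both cases,
$$x_i\psi(x_i,x_j)^2\le8\min(x_i,x_j)+\delta,\qquad\delta=\frac{5\lambda}{\ell^2}+25\|R\|^2\Big(\frac{4\|R\|^2}{\lambda}\Big)^{4\ell}.$$

Integrating (G4) gives $\mathbb E\|R\|^{2q}\le7(C_1\|G\|_F^2/h)^q$ for $q=4\ell+1\le h/8$. The ratio $\|G\Omega'\|_F^2/\|G\|_F^2$ is a convex combination of $\chi_h^2$ variables. So Jensen's inequality gives $\mathbb E\lambda^{-4\ell}\le(2h/(C_0\|G\|_F^2))^{4\ell}$. Since $\lambda$ and $R$ are independent,
$$\mathbb E\delta\lesssim\frac{\|G\|_F^2}{h}\big(\ell^{-2}+2^{-4\ell}\big)\lesssim\frac{\|G\|_F^2}{b\ell^3}.$$
By (A.1), the right side of (A.3) is at most $32\operatorname{dens}\mathbb L\,\|G\|_F^2+2\delta\operatorname{tr}\mathbb L$. Averaging $b$ copies divides it by $b$. ∎

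For $k\ge205$, put $k'=\lfloor k/205\rfloor$. Let $b$ be the integer in $[1,k']$ nearest to $\sqrt{\alpha k^3/\tau}$, and let $\ell=\lfloor k'/b\rfloor$. Then
$$P\lesssim L+\alpha/b+\tau b/k^3.$$
If the lower limit on $b$ is active, then $\alpha\le\tau/k^3$. If the upper limit is active, then $\alpha k\gtrsim\tau\ge\alpha^2/L$, so $\alpha/b\lesssim L$. This proves the upper bound on $P_k$ in (c). Taking $k=\lceil(\alpha\tau/L^2)^{1/3}\rceil$ gives $kP_k\lesssim(L\alpha\tau)^{1/3}$.

## Appendix B: Lower bounds for unknown smoothness matrices

Throughout, $r=18k$, and $j$ is an even integer with $16\le j\le r$.

### Null spaces are hard to approach

**Proposition B.1.** *Let $\Phi$ be an $r\times(r+j)$ standard Gaussian matrix, and let the columns of $V_0$ be an orthonormal basis of its kernel. Suppose an adaptive procedure makes at most $k$ products with $\Phi$ or $\Phi^T$. Let $\mathcal V$ be the span of the vectors that it multiplies by $\Phi$. Then*
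$$\mathbb E\det\big(V_0^T(I-\Pi_{\mathcal V})V_0\big)^{-4}\le2^{j/2}.$$

*Proof.* After each product $\Phi q$, also reveal $\Phi^T(\Phi q)$. At the start of a step, let $\mathcal U$ be the span of all vectors multiplied by $\Phi^T$, and let $\mathcal V$ be the current span on the other side. Then $\Phi\mathcal V\subseteq\mathcal U$ and $d=\dim\mathcal U\le k$. By (G1), given the history,
$$\Phi'=(I-\Pi_{\mathcal U})\Phi=(I-\Pi_{\mathcal U})\Phi(I-\Pi_{\mathcal V})$$
is standard Gaussian on $\mathcal U^\perp\otimes\mathcal V^\perp$.

Assume inductively that the determinant is positive, that is, $\ker\Phi\cap\mathcal V=0$. The known space $E_0=\ker(\Pi_{\mathcal U}\Phi)$ has dimension $r+j-d$ almost surely. It meets $\mathcal V$ trivially, since $\Phi'$ vanishes on $\mathcal V$. So $E_1=(I-\Pi_{\mathcal V})E_0$ is also known and has the same dimension. Moreover,
$$\mathcal N:=(I-\Pi_{\mathcal V})\ker\Phi=E_1\cap\ker\Phi'.$$
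The restriction of $\Phi'$ to $E_1$ is an $(r-d)\times(r+j-d)$ standard Gaussian matrix. Hence $\mathcal N$ is a uniformly random $j$-dimensional subspace of $E_1$.

If the step adds a unit vector $q\perp\mathcal V$ to $\mathcal V$, it multiplies the determinant by $\zeta=1-\|\Pi_{\mathcal N}q\|^2$. This factor stochastically dominates a $\mathrm{Beta}(w,j/2)$ variable, where $w=(r-d)/2\ge8k$. So it is positive almost surely, and
$$\mathbb E\zeta^{-4k}\le\prod_{i=0}^{j/2-1}\frac{w+i}{w+i-4k}\le2^{j/2}.$$
Other steps have $\zeta=1$. Hölder's inequality for the $k$ factors finishes the proof. ∎

### The hard gradient

Fix $n$ with $r\le n\le m$, and fix $\nu>0$. In the top-left $n\times n$ corner, put
$$G=AWB^T+\nu Z,$$
and put zeros elsewhere. The four matrices are independent. The matrices $A,B\in\mathbb R^{n\times r}$ and $Z\in\mathbb R^{n\times n}$ are standard Gaussian. The matrix $W\in\mathbb R^{r\times r}$ has density proportional to $|\det W|^je^{-\|W\|_F^2/2}$. The law of $G$ is invariant under transposition. We identify $G$, the queries and the output $H=\mathcal C(G)$ with their restrictions to the corner.

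Let $Q_A$ and $Q_B$ be orthonormal bases for the spans of the vectors multiplied by $G^T$ and by $G$, respectively. For $\theta\in\{0,j\}$, define
$$S_B=Q_B^TBB^TQ_B,\qquad M_B=\theta Q_B(\theta I+S_B)^{-1}Q_B^T,$$
$$Y_B=B^TQ_B(\theta I+S_B)^{-1}Q_B^T,\qquad\phi_B=\operatorname{tr}M_B.$$
Define the objects with subscript $A$ in the same way. On either side, $0\preceq M\preceq I$, and
$$B^TM_B=\theta Y_B,\qquad Q_B^T(I-M_B-BY_B)=0.\tag{B.1}$$
For $\theta=j$ we have
$$\|M\|_F^2\le\phi,\qquad\|Y\|^2\le1/(4j),\qquad\|Y\|_F^2\le\phi/j.\tag{B.2}$$
For $\theta=0$ we have $M=0$ and $\|Y\|_F^2=\operatorname{tr}S^{-1}$.

**Proposition B.2.** *On either side, $S$ is invertible almost surely. If $\theta=0$, then $\mathbb E\|Y\|_F^8\le2^{j/2}$. If $\theta=j$, then $(\mathbb E\phi^8)^{1/8}\le3j$.*

*Proof.* By symmetry it suffices to treat $B$. Take $\Phi$ and $V_0$ as in Proposition B.1. Let $V_1$ be a uniformly random orthonormal basis of the row space of $\Phi$. Let $B'$ be an independent $n\times(r+j)$ standard Gaussian matrix. Set
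$$W=\Phi V_1,\qquad B=B'V_1,\qquad B_0=B'V_0.$$
Then $WW^T$ is Wishart with $r+j$ degrees of freedom, and $W$ is invariant under right rotations. So $W$ has the required density. The matrices $B$ and $B_0$ are standard Gaussian, independent of each other and of $W$. Also $G=A\Phi B'^T+\nu Z$.

Given $A,B',Z$, the compressor is a procedure as in Proposition B.1, with $\mathcal V=\operatorname{range}(B'^TQ_B)$. The matrix $B_0$ does not affect $G$. So $R_0=B_0^TQ_B$ is standard Gaussian given $(Q_B,B)$.

If $S_B$ were singular, $\mathcal V$ would almost surely meet $\ker\Phi$, which Proposition B.1 excludes. Since $B'^TQ_B=V_1B^TQ_B+V_0R_0$,
$$\det\big(V_0^T(I-\Pi_{\mathcal V})V_0\big)^{-1}=\det(I_j+R_0S_B^{-1}R_0^T).$$
By the Cauchy–Binet formula, the mean of the right side over $R_0$ is
$$\sum_{i=0}^j\frac{j!}{(j-i)!}\,e_i(S_B^{-1}),$$
where $e_i$ is the $i$th elementary symmetric function of the eigenvalues. By Jensen's inequality and Proposition B.1, this sum has fourth moment at most $2^{j/2}$. The term $i=1$ gives the claim for $\theta=0$.

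For $\theta=j$, let $s_l$ be the eigenvalues of $S_B$, and put $d_l=j/(j+s_l)$. These numbers lie in $[0,1]$, sum to $\phi_B$, and satisfy $1/s_l\ge d_l/j$. Summing over distinct indices one at a time gives $j!\,e_j(d)\ge(\phi_B-j)_+^j$. The term $i=j$ therefore yields
$$\mathbb E(\phi_B/j-1)_+^{4j}\le2^{j/2},$$
which implies the claim. ∎

We also record some moment bounds. In the norm $(\mathbb E|\cdot|^8)^{1/8}$, with $g=n\sqrt{\nu^2+r^2}$,
$$\begin{gathered}\|A\|,\|B\|,\|Z\|\lesssim\sqrt n,\qquad\|AWB^T\|_F\lesssim nr,\qquad\|G\|_F\lesssim g,\\ \|W\|\lesssim\sqrt r,\qquad\|W^{-1}\|\lesssim\sqrt r/j,\qquad\|W^{-1}\|_F\lesssim\sqrt{r/j}.\end{gathered}\tag{B.3}$$
The bound on $\|W^{-1}\|$ follows from (G3). The last bound holds because each diagonal entry of $(WW^T)^{-1}$ has the law of $1/\chi_{j+1}^2$. The others are standard Gaussian norm bounds.

### An identity for the correlation with the noise

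**Proposition B.3.** *Suppose $\mathbb E\|H\|_F^2<\infty$. Put $J=Y_A^TW^{-T}Y_B$ and*
$$\Delta=M_AZ+(I-M_A)ZM_B+\nu\big[(j-2\theta-\phi_A-\phi_B)J-Y_A^TWY_B-M_AJ-JM_B\big].$$
*Then*
$$\mathbb E\langle H,Z\rangle=\mathbb E\langle H,\Delta\rangle+\nu\,\mathbb E\langle W^{-1}A^TH,Y_B\rangle+\nu\,\mathbb E\langle W^{-T}B^TH^T,Y_A\rangle.$$

*Proof.* All terms below are integrable by Hölder's inequality, Proposition B.2 and (B.3). Fix the compressor's random choices. Then $H,Q_A,Q_B$ are functions of $G$.

By (B.1), the matrix
$$(I-M_A-AY_A)\,H\,(I-M_B-BY_B)^T$$
has columns orthogonal to $Q_A$ and rows orthogonal to $Q_B$. It is determined by $A$, $B$ and the answers. By (G1), applied to $Z$ given $(A,W,B)$, its inner product with $Z$ has mean zero. Expanding gives
$$\begin{aligned}\mathbb E\langle H,Z\rangle={}&\mathbb E\langle H,M_AZ+(I-M_A)ZM_B\rangle-\mathbb E\langle Y_AHY_B^T,A^TZB\rangle\\&+\mathbb E\langle(I-M_A)HY_B^T,ZB\rangle+\mathbb E\langle(I-M_B)H^TY_A^T,Z^TA\rangle.\end{aligned}\tag{B.4}$$
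We integrate the last three terms by parts with $G$ held fixed, so the compressor is never differentiated.

*Second term.* Given $(A,B,G)$, the matrix $Y_AHY_B^T$ is fixed. The density of $W$ is proportional to
$$|\det W|^j\exp\Big(-\tfrac12\|W\|_F^2-\tfrac1{2\nu^2}\|G-AWB^T\|_F^2\Big).$$
It is smooth and rapidly decaying. Its logarithmic gradient $jW^{-T}-W+A^TZB/\nu$ therefore has mean zero. So the second term, with its sign, equals $\nu\,\mathbb E\langle H,jJ-Y_A^TWY_B\rangle$.

*Third term.* Given $(W,B,G)$, the matrix $\Xi=HY_B^TW^{-1}$ is fixed. The matrix $A$ is Gaussian, and its log-density has gradient $-A+ZBW^T/\nu$. Put $F(A)=(I-M_A)\Xi$. The third term is
$$\mathbb E\langle F,ZBW^T\rangle=\nu\,\mathbb E\big[\langle F,A\rangle-\operatorname{div}F\big].$$
By (B.1),
$$\langle F,A\rangle=\langle W^{-1}A^TH,Y_B\rangle-\theta\langle H,J\rangle.$$
Differentiating gives $dM_A=-M_A\,dA\,Y_A-Y_A^T\,dA^TM_A$. Hence
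$$\operatorname{div}F=\phi_A\operatorname{tr}(Y_A\Xi)+\operatorname{tr}(Y_AM_A\Xi)=\phi_A\langle H,J\rangle+\langle H,M_AJ\rangle.$$

*Fourth term.* This is the third term for the transposed instance. Adding the four terms gives the identity. ∎

### Completing the proof of Proposition II.3

Rescale so that $L=1$, and suppose $P(\mathcal C,\mathcal L)\le K<\infty$. For any $G_1$, the form $\langle H,G_1\rangle^2$ has norm and trace $\|G_1\|_F^2$, and its density is no larger. Therefore
$$\mathbb E\langle\mathcal C(G),G_1\rangle^2\le K\|G\|_F^2\|G_1\|_F^2\quad\text{for all fixed }G,G_1.\tag{B.5}$$
Taking $G_1=G$ shows that $K\ge1$ for aligned compressors.

Let $a\in[1,\alpha]$ be an integer and put $n=\lfloor\tau/a\rfloor$. Then $a\le n\le m$. For an $n\times n$ matrix $\mu\succeq0$, the form $\|\mu^{1/2}H\|_F^2$ has norm $\|\mu\|$, trace $n\operatorname{tr}\mu$, and density at most $\operatorname{tr}\mu$. After division by $\max(\|\mu\|,\operatorname{tr}\mu/a)$, it belongs to $\mathcal L$.

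Apply this, conditionally on $(A,W,B,Z)$, to $\mu=I$ and to $\mu=AW^{-T}W^{-1}A^T$. When $r\le n$, (B.3) gives
$$\mathbb E\|H\|_F^2\lesssim\frac{Kg^2n}{a},\qquad\mathbb E\|W^{-1}A^TH\|_F^2\lesssim Kg^2\,\frac{nr}{j}\Big(\frac1j+\frac1a\Big).\tag{B.6}$$
The second bound also holds for $W^{-T}B^TH^T$.

We use three settings. In each, $\|Y_A\|_F$ and $\|Y_B\|_F$ have bounded eighth moments.

1. **Any compressor; $a=1$, $j=16$, $\theta=0$.** Proposition B.2 and (B.3) give $(\mathbb E\|\Delta\|_F^2)^{1/2}\lesssim\nu\sqrt r$.
2. **A non-adaptive compressor; $a=1$, $j=r$, $\theta=0$.** Here $B^TQ_B$ is Gaussian with $r$ rows and at most $k$ columns, and likewise on the other side. By (G3), $(\mathbb E\|Y\|^8)^{1/8}\lesssim r^{-1/2}$, and $\|Y\|_F\le\sqrt k\,\|Y\|$. Thus $(\mathbb E\|\Delta\|_F^2)^{1/2}\lesssim\nu$.
3. **Any compressor; $a=\lfloor\alpha\rfloor$, $j\le a$, $\theta=j$.** By (B.2), $\|J\|_F\le\|W^{-1}\|_F/(4j)$. Proposition B.2, (B.2) and (B.3) give $(\mathbb E\|\Delta\|_F^2)^{1/2}\lesssim\sqrt{jn}+\nu\sqrt{r/j}$.

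Proposition B.3, (B.6) and the Cauchy–Schwarz inequality now give
$$\mathbb E\langle H,Z\rangle\lesssim\sqrt K\,g\,n\,\beta,\qquad\beta=\begin{cases}\nu\sqrt{r/n}&\text{in setting 1},\\ \nu/\sqrt n&\text{in setting 2},\\ \sqrt{j/a}+\nu\sqrt{r/n}\,/j&\text{in setting 3}.\end{cases}\tag{B.7}$$

*Lower bounds on $P_k$ in (b) and (c).* For an unbiased compressor, $\mathbb E\langle H,Z\rangle=\nu n^2$. Take $\nu=r$, so that $g=\sqrt2\,\nu n$. Then (B.7) reads $K\beta^2\gtrsim1$. Setting 1 gives $K\gtrsim\tau/k^3$, and setting 2 gives $K\gtrsim\tau/k^2$. If $r>n$, both conclusions follow from $K\ge1$.

*Part (d).* Alignment gives
$$\nu^2n^2\le\mathbb E\|G\|_F^2\le\mathbb E\langle H,AWB^T\rangle+\nu\,\mathbb E\langle H,Z\rangle.$$
By (B.5) and (B.3), the first term on the right is at most $C\sqrt K\,gnr$. Take $\nu=C'\sqrt K\,r$ with $C'$ large. That term is then at most $\nu^2n^2/2$, and (B.7) again gives $K\beta^2\gtrsim1$.

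In settings 1 and 3 we have $n\gtrsim\tau/\alpha\ge(\alpha\tau)^{1/3}$, because $\alpha^2\le\tau$. So the claim is immediate if $r>n$, and we may assume $r\le n$. Let $c_1\le1$ be a sufficiently small absolute constant.

- If $c_1\lfloor\alpha\rfloor/K<16$, then $\alpha\lesssim K$. Setting 1 gives $r^3\gtrsim\tau/K^2\gtrsim\alpha\tau/K^3$.
- Otherwise use setting 3, with $j$ the largest even integer not exceeding $\min(c_1a/K,r)$. The term $\sqrt{j/a}$ is then too small to account for $K\beta^2\gtrsim1$, so $r^3\gtrsim nj^2/K^2$. If $j=r$, this gives $r\gtrsim n/K^2$. If not, then $j\gtrsim\alpha/K$, and $r^3\gtrsim\alpha\tau/K^4$.

In every case $k\gtrsim K^{-2}(\alpha\tau)^{1/3}$.

*The lower bound on $kP_k$ in (c).* Let $\mathcal C$ be unbiased with $P(\mathcal C,\mathcal L)\le K$. The average of $\lceil K\rceil$ independent copies is unbiased, has penalty at most $2$, and uses at most $2Kk$ products. Part (d) gives $Kk\gtrsim(\alpha\tau)^{1/3}$. Restoring $L$ gives $kP_k\gtrsim(L\alpha\tau)^{1/3}$. ∎
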